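\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Exact Price of Friction in diffGrad, and How to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diffGrad optimizer multiplies the Adam step by a friction coefficient computed from two successive gradients. It was published with an $O(\sqrt T)$ regret bound. In this paper, that bound is shown to be false under its own hypotheses and is replaced by a sharp one. For diffGrad, and for every coordinatewise optimizer satisfying a simple forgetting condition, we determine the leading coefficient of the worst-case regret. We also give a necessary and sufficient condition for the $O(\sqrt T)$ rate. Friction turns out to be an obstruction separate from the known defect of Adam: no denominator that is computed from squared gradients, and is bounded above and away from zero, restores sublinear regret. For gradients bounded by $G$, optimally tuned diffGrad with the AMSGrad denominator has limiting worst-case average regret exactly $G\psi/(1+\psi)$ per unit of diameter, where $\psi=\max_{0\le s\le1}s\tanh(G(1-s))/(1+s)$. For the original diffGrad this value is exact when $G\ge2$ and correct within three percent otherwise. Finally, we show that letting friction also control the decay of the first moment gives a data-dependent $O(\sqrt T)$ bound for all constant $\beta_1,\beta_2\in[0,1)$.
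\end{abstract}

\section{Introduction}
Deep networks are commonly trained with a separate step size for each parameter. AdaGrad \cite{adagrad} obtains it from the sum of past squared gradients, while Adam \cite{adam} uses exponential averages of the gradients and of their squares. Dubey et al.\ \cite{diffgrad} proposed diffGrad, which also shortens the step when the gradient changes slowly. Their main theorem asserts $O(\sqrt T)$ regret on convex losses whenever the gradients and iterates are bounded and the momentum parameter decays geometrically.

The corresponding assertion for Adam is known to fail. Reddi et al.\ \cite{reddi} constructed losses on which projected Adam has linear regret when $\beta_1<\sqrt{\beta_2}$. Zhou et al.\ \cite{adashift} explained the failure by the unequal total weights that different gradients receive. Recently, Heilman and Mohanty \cite{heilman} covered all $\beta_1,\beta_2$ and several relatives of Adam, and Zhang et al.\ \cite{anon} covered denominators with a decaying maximum. These two results use a perturbed periodic sequence. They give a positive average regret that depends on the hyper-parameters, without a matching upper bound.

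The standard remedies act on the denominator. AMSGrad and AdamNC \cite{reddi} make the effective learning rate nonincreasing. Alacaoglu et al.\ \cite{alacaoglu} proved a data-dependent bound for AMSGrad with constant momentum when $\beta_1<\sqrt{\beta_2}$. Anon \cite{anon} keeps $O(\sqrt T)$ regret while allowing the rate to increase at geometrically spaced times. Saini et al.\ \cite{saini} combine the AMSGrad maximum with diffGrad friction inside a PID optimizer. These works do not determine the regret of diffGrad, or whether the remedies survive friction.

This paper settles both questions. Its contributions are the following.
\begin{itemize}
\item We prove a regret bound with the best possible leading coefficient for a class of optimizers containing unmodified diffGrad, with constant or decaying momentum. The matching examples never use a projection. We also characterize the members of the class that have sublinear regret (Theorem~\ref{thm:exact} and Corollary~\ref{cor:iff}).
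\item We show that friction causes linear regret even with the denominators that repair Adam. We compute in closed form the part of this regret that tuning cannot remove (Theorem~\ref{thm:price} and Corollary~\ref{cor:tuned}).
\item We change the first moment recursion and obtain $O(\sqrt T)$ regret, although the effective learning rate may rise or fall at every iteration. Within a natural family, this is the only change that works (Theorem~\ref{thm:cons} and Corollary~\ref{cor:unique}).
\end{itemize}

Section II fixes the setting, Section III introduces the modified method, Section IV states the results, and Section V concludes. The proofs are in the Appendix.

\section{Preliminaries}
We work in the online framework of \cite{zinkevich}. The feasible set $\chi\subset\mathbb R^d$ is a box with side lengths $D_i>0$, and $D_\chi=\sum_iD_i$. The initial point $\theta_1$ lies in its interior. The losses $f_t$ are convex, and the observed subgradients $g_t\in\partial f_t(\theta_t)$ satisfy $\|g_t\|_\infty\le G$, where $G>0$. The regret is
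\[
R(T)=\sum_{t=1}^T[f_t(\theta_t)-f_t(\theta^*)],\qquad
\theta^*\in\arg\min_{\theta\in\chi}\sum_{t=1}^Tf_t(\theta),
\]
and $R^*(T)$ is its supremum over all such losses. All updates are coordinatewise, so the coordinate index $i$ is usually omitted.

Starting from $g_0=m_0=v_0=0$, diffGrad computes
\[
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,
\]
and $\hat m_t=m_t/(1-\beta_1^t)$, $\hat v_t=v_t/(1-\beta_2^t)$. Its friction coefficient is
\[
\xi_t=\xi(|g_t-g_{t-1}|),\qquad
\xi(y)=\frac1{1+e^{-y}}=\frac{1+\tanh(y/2)}2,
\]
and its update is
\begin{equation}\label{eq:dg}
\theta_{t+1}=\Pi\Big(\theta_t-\frac{\alpha_t\xi_t\hat m_t}{h_t}\Big),
\qquad h_t=\sqrt{\hat v_t}+\epsilon .
\end{equation}
Here $\alpha_t=\alpha/\sqrt t$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$. The hyper-parameters $\alpha,\epsilon>0$, $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1]$ do not depend on $T$. The theorem in \cite{diffgrad} has $\lambda<1$, whereas $\lambda=1$ is constant momentum. The map $\Pi$ is the projection onto $\chi$. In \cite{diffgrad} there is no projection and the iterates are assumed bounded. An unprojected run that stays in $\chi$ is also a run of \eqref{eq:dg}, and all our lower bounds use such runs. The results therefore cover both conventions.

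We also allow other denominators in \eqref{eq:dg}. A denominator is \emph{admissible} if $h_t$ is a function of $|g_1|,\dots,|g_t|$ with values in a fixed interval $[h_-,h_+]\subset(0,\infty)$. An admissible denominator is \emph{isotone} if it is nondecreasing in each $|g_k|$. It is \emph{stabilized} if $\alpha_t/h_t$ is nonincreasing in $t$ on every gradient sequence. The original denominator is isotone, as is $\epsilon$ plus any root mean square of past gradients with prescribed weights. The AMSGrad choice $\max_{k\le t}\sqrt{\hat v_k}+\epsilon$ and the AdamNC choice $\|g_{1:t}\|_2/\sqrt t+\epsilon$ are both isotone and stabilized. Here $g_{1:t}=(g_1,\dots,g_t)$.

\section{Proposed Conservative diffGrad Optimization}
When friction shortens a step of diffGrad, the first moment still decays at its usual rate. The withheld part of the step is lost, and an adversary can arrange that gradients of one sign lose more than those of the other. We propose to remove from the first moment only the fraction that has been applied.

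Let $h_t=\sqrt{\hat v_t}+\epsilon$ and $H_t=\max_{k\le t}h_k$. \emph{Conservative diffGrad} starts from $m_0=0$ and performs
\begin{equation}\label{eq:cons}
m_t=(1-q_{t-1})m_{t-1}+(1-\beta_1)g_t,\qquad
\theta_{t+1}=\Pi(\theta_t-\alpha_tp_tm_t),\qquad
q_t=(1-\beta_1)H_tp_t,
\end{equation}
with the multiplier
\begin{equation}\label{eq:p}
p_t=\frac{\xi_t}{\max\{h_t,(1-\beta_1)H_t\}} .
\end{equation}
The value of $q_0$ is irrelevant. The multiplier equals the diffGrad value $\xi_t/h_t$ unless $h_t$ falls below the fraction $1-\beta_1$ of its record. If $\xi_t=1$ and $h_t=H_t$, then $1-q_t=\beta_1$, which is ordinary momentum.

Retaining the unapplied part of an update is the error feedback idea from gradient compression \cite{seide,karimireddy}. DeMo \cite{demo} likewise keeps this part in the momentum buffer. Here the idea is applied to friction and to the fluctuations of the denominator.

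\section{Convergence Analysis}
\subsection{The Sharp Regret Bound}
A \emph{rule} is an update
\begin{equation}\label{eq:rule}
\theta_{t+1}=\Pi(\theta_t-\eta_tu_t)
\end{equation}
in which $\eta_t$ and $u_t$ are functions of the gradients $g_{1:t}$ of the same coordinate. We require that $u_t(-g_{1:t})=-u_t(g_{1:t})$ and $|u_t|\le U$, and that $\eta_t$ is nonincreasing with $a_-\le\eta_t\sqrt t\le a_+$. The constants $U,a_-,a_+$ are positive. Update \eqref{eq:dg} with an admissible denominator is a rule with $\eta_t=\alpha_t$ and $u_t=\xi_t\hat m_t/h_t$. With a stabilized denominator it has a second form, namely $\eta_t=\alpha_t/h_t$ and $u_t=\xi_t\hat m_t$.

For $w\in[-G,G]^n$, let $S(w)=u_1+\dots+u_n$ when the gradients are $w$. Write $ww'$ for concatenation. A rule is \emph{forgetful} if there are $K,\nu>0$ such that, for all $w,w'$ and $n$,
\begin{equation}\label{eq:forget}
|S(ww')-S(w)-S(w')|\le K,\qquad
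S(\underbrace{G,\dots,G}_{n})\ge\nu n-K .
\end{equation}
Thus the past has a bounded total effect on future directions, and a constant gradient produces descent. The original diffGrad is forgetful, and so is its stabilized version in the second form (Lemma~\ref{lem:forget}).

Define the \emph{bias} $b$ of a forgetful rule by
\begin{equation}\label{eq:bias}
F_n(c)=\sup_{w\in[-G,G]^n}\Big(\sum_{j=1}^nw_j-cS(w)\Big),\qquad
b(c)=\lim_{n\to\infty}\frac{F_n(c)}n,\qquad b=\min_{c\ge0}b(c).
\end{equation}
The Appendix shows that the limit exists, with $|F_n(c)/n-b(c)|\le cK/n$, and that the minimum is attained at some $c_*\le2G/\nu$. The bias does not depend on $\eta_t$ or $\chi$.

\begin{theorem}\label{thm:exact}
Every forgetful rule satisfies, for all $T\ge1$,
\begin{equation}\label{eq:upper}
R(T)\le b\sum_{t=1}^T\|\theta_t-\theta^*\|_1
+c_*\sum_{i=1}^d\Big[\frac{D_i^2}{2\eta_{T,i}}
+U\Big(\frac U2+2K\Big)\sum_{t=1}^T\eta_{t,i}+2KD_i\Big].
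\end{equation}
In particular, $R^*(T)\le bD_\chi T+O(\sqrt T)$. Conversely, for every $\delta>0$ there is a sequence of linear losses on which the projection is never active, the iterates converge, and $\liminf_TR(T)/T\ge bD_\chi-\delta$. Hence
\[
\lim_{T\to\infty}R^*(T)/T=bD_\chi .
\]
\end{theorem}

This identifies exactly the forgetful rules that have the rate claimed in \cite{diffgrad}.

\begin{corollary}\label{cor:iff}
For a forgetful rule, the following are equivalent:
(i) $R^*(T)=o(T)$;
(ii) $R^*(T)=O(\sqrt T)$;
(iii) for some $c>0$, the sums $\sum_{t=1}^T(g_t-cu_t)$ are bounded uniformly over $T$ and over all gradient sequences in $[-G,G]$.
\end{corollary}

\subsection{The Price of Friction}
For $0\le s\le1$, put
\[
\tau_s=\tanh(G(1-s)),\qquad
B(s)=\frac{Gs\tau_s}{1+s+s\tau_s},\qquad
b_*=\max_{0\le s\le1}B(s).
\]
Equivalently, $b_*=G\psi/(1+\psi)$ with $\psi=\max_ss\tau_s/(1+s)$. Note that $b_*\sim(3-2\sqrt2)G^2$ as $G\to0$ and $b_*\sim G/3$ as $G\to\infty$.

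\begin{theorem}\label{thm:price}
Consider update \eqref{eq:dg} with any hyper-parameters, and let $\rho=\liminf_TR^*(T)/(D_\chi T)$.
\begin{enumerate}
\item[(a)] Every admissible denominator has $\rho>0$. More precisely, $\rho\ge\frac1{18}G\tanh G$ if $\lambda<1$ or $\beta_1=0$, and $\rho\ge\frac19\beta_1^2G\tanh G$ otherwise.
\item[(b)] Every isotone denominator has $\rho\ge\max_{1/2\le s\le1}B(s)$. Every stabilized denominator has $\rho\ge b_*$.
\item[(c)] If $\lambda=1$, every stabilized denominator has $\rho\le b_*+G^2(4G+5)(1-\beta_1)$. The original denominator satisfies the same bound with $2G^2/\epsilon$ added.
\end{enumerate}
Each lower bound is approached by linear losses on which the projection is never active.
\end{theorem}

\begin{corollary}\label{cor:tuned}
For any stabilized denominator, the infimum of $\rho$ over $\beta_1$ and $\lambda$ equals $b_*$. For the original diffGrad, the infimum over $\alpha,\beta_1,\lambda,\beta_2,\epsilon$ lies in $[0.97b_*,b_*]$, and it equals $b_*$ when $G\ge2$.
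\end{corollary}

For example, let $\chi=[-1,1]$ and $G=1$, so that $B(1/2)>0.133$. For every choice of hyper-parameters, unprojected diffGrad has a run inside $\chi$ with $R(T)\ge0.26\,T$ for all large $T$. The gradients and iterates of this run are bounded, so it contradicts Theorem~1 and Corollary~1 of \cite{diffgrad}. The proof there treats $\sqrt{\hat v_t}/(\alpha_t\xi_t)$ as nondecreasing, which is the step criticized in \cite{reddi} for Adam. For Adam a change of denominator repairs the result. By part (a), for diffGrad no admissible change does.

\subsection{Regret of Conservative diffGrad}
\begin{theorem}\label{thm:cons}
For all $\beta_1,\beta_2\in[0,1)$, $\alpha,\epsilon>0$ and $T\ge1$, conservative diffGrad satisfies
\begin{equation}\label{eq:consbound}
R(T)\le\frac{\sqrt T}{2\alpha}\sum_{i=1}^dD_i^2H_{T,i}
+\frac{4\alpha}{1-\beta_1}\sum_{i=1}^d\|g_{1:T,i}\|_2
+\frac{2GD_\chi}{1-\beta_1}.
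\end{equation}
More generally, let $H_t>0$ in \eqref{eq:cons} be any nondecreasing sequence, and let $p_t$ be any multipliers for which $0<\underline q\le q_t\le1$. Both may depend on the data. Then
\begin{equation}\label{eq:general}
R(T)\le\sum_{i=1}^d\Big[\frac{D_i^2\sqrt T H_{T,i}}{2\alpha}
+\frac{\alpha}{\underline q}\sum_{t=1}^T\frac{g_{t,i}^2}{\sqrt t\,H_{t,i}}
+\frac{GD_i}{\underline q}\Big].
\end{equation}
\end{theorem}

Since $H_{T,i}\le G+\epsilon$, bound \eqref{eq:consbound} is $O(\sqrt T)$. It has the three-term form claimed in \cite{diffgrad}, with $H_T$ in place of $\sqrt{\hat v_T}$. It needs no momentum decay and no relation between $\beta_1$ and $\beta_2$, and the factors $(1-\beta_2)^{-1/2}$ and $(1-\lambda)^{-2}$ are absent.

The running maximum can also be avoided. With $H_t\equiv\epsilon/(1-\beta_1)$, formula \eqref{eq:p} gives $p_t=\xi_t/h_t$ at every iteration. Then \eqref{eq:general} holds with $\underline q=\epsilon/(2(G+\epsilon))$. The regret is again $O(\sqrt T)$, with a constant that deteriorates as $\epsilon\to0$.

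Finally, the proportionality between decay and friction is forced.

\begin{corollary}\label{cor:unique}
Let $q:[0,2G]\to(0,1]$ be continuous. Consider a rule with $u_t=\xi_tm_t$, where $m_0=0$, $m_t=(1-q_{t-1})m_{t-1}+g_t$ and $q_t=q(|g_t-g_{t-1}|)$. Then $R^*(T)=o(T)$ if and only if $q$ is a constant multiple of $\xi$.
\end{corollary}

\section{Conclusion}
The worst-case regret of diffGrad is linear, and its leading coefficient is the bias \eqref{eq:bias} times the $\ell_1$ diameter. The denominators that repair Adam leave a coefficient of at least $b_*$, and this value is sharp. Coupling the decay of the first moment to the applied step restores $O(\sqrt T)$ regret while keeping the friction. These results concern adversarial convex losses on boxes, with hyper-parameters independent of the horizon. They do not address the experiments of \cite{diffgrad}, and the proposed method has not been tested on neural networks.

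\section*{Appendix}
By convexity, $R(T)\le\sum_i\sum_tg_{t,i}(\theta_{t,i}-\theta_i^*)$. For linear losses the regret is the sum of the coordinate regrets, and the gradients can be chosen separately in each coordinate. It therefore suffices to treat one coordinate. Its interval is taken to be $[0,D]$, and we write $x_t=\theta_t-\theta^*$.

\subsection{Three Lemmas}
The first lemma combines the estimate of \cite{zinkevich} with a summation by parts of the kind used for momentum in \cite{alacaoglu}.

\begin{lemma}\label{lem:basic}
Suppose that \eqref{eq:rule} holds with arbitrary real $u_t$ and nonincreasing $\eta_t>0$. For any real sequence $e_t$ with $e_0=0$,
\[
\sum_{t=1}^Tu_tx_t\le\frac{D^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_tu_t^2,\qquad
\sum_{t=1}^T(e_t-e_{t-1})x_t\le D|e_T|+\sum_{t=1}^T\eta_t|e_tu_t| .
\]
\end{lemma}
\begin{proof}
The projection is nonexpansive, so $u_tx_t\le(x_t^2-x_{t+1}^2)/(2\eta_t)+\eta_tu_t^2/2$. Sum this, using $x_t^2\le D^2$ and the monotonicity of $1/\eta_t$. The second sum equals $e_Tx_T+\sum_{t<T}e_t(x_t-x_{t+1})$, and $|x_t-x_{t+1}|\le\eta_t|u_t|$.
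\end{proof}

All lower bounds come from the next lemma, whose feedback strategy is in the spirit of Blackwell approachability \cite{blackwell}. It does not require forgetfulness.

\begin{lemma}\label{lem:adv}
Consider a rule and constants $\nu,C,b_0>0$, and put $\bar c=2G/\nu$. Suppose that the following hold after every finite gradient history and for every $n$, with sums taken over the next $n$ iterations.
\begin{enumerate}
\item[(P)] The constant continuation $\pm G$ gives $\pm\sum u_t\ge\nu n-C$.
\item[(L)] For each $c\in[0,\bar c]$, some continuation gives $\sum(g_t-cu_t)\ge b_0n-C$.
\end{enumerate}
Then, for all small $\delta>0$, there are linear losses on which the projection is never active, $\theta_t$ converges, and $\liminf_TR(T)/T\ge(b_0-\delta)(D-3\delta)$.
\end{lemma}
\begin{proof}
\emph{Step 1: a large mean gradient with bounded total direction.}
Taking $c=0$ in (L) shows that $b_0\le G$. Fix an integer $n\ge C/\nu$ and a number $L>0$. Let
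\[
c(Y)=\bar c\,\min\{1,\max\{0,Y/L\}\},
\]
and let $\Psi$ be a primitive of this function. Continue any given history in blocks of length $n$. Let $Y_j$ be the sum of $u_t$ over the first $j$ blocks, with $Y_0=0$. The next block is the constant $G$ if $Y_j\le0$, and the constant $-G$ if $Y_j\ge L$. Otherwise it is supplied by (L) with $c=c(Y_j)$.

By (P), $Y$ does not decrease in the first case and does not increase in the second. Hence $-nU\le Y_j\le L+nU$. All partial sums of $u_t$ along the continuation are therefore bounded in absolute value by $N=L+2nU$.

Put $C'=(1+\bar c)C$. In all three cases,
\[
\sum_{\rm block}g_t\ge b_0n-C'+c(Y_j)(Y_{j+1}-Y_j).
\]
In the second case this follows from $-Gn+\bar c(\nu n-C)=Gn-\bar cC$. Since $c(\cdot)$ is $(\bar c/L)$-Lipschitz,
\[
c(Y_j)(Y_{j+1}-Y_j)\ge\Psi(Y_{j+1})-\Psi(Y_j)-\frac{\bar c\,n^2U^2}{2L}.
\]
The values $\Psi(Y_j)$ are bounded. Thus the lower limit of the mean gradient is at least $b_0-C'/n-\bar c\,nU^2/(2L)$. Choose $n$ and then $L$ so that this is at least $b_0-\delta$. The resulting $N$ does not depend on the history.

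\emph{Step 2: placing the iterate.}
Use the losses $f_t(\theta)=g_t\theta$, and take $\delta<b_0$ so small that $\delta\le\theta_1\le D-3\delta$. Play zero gradients until $\eta_t(N+C)\le\delta/2$. By oddness the iterate does not move.

Next play $-G$ until the iterate first reaches or exceeds $D-2\delta$. By (P) and summation by parts, the displacement at any time in this phase is at least $\nu\sum\eta_t-\delta/2$, where the sum covers the phase so far. Hence the iterate stays positive. The phase ends because $\sum\eta_t=\infty$, and the overshoot is at most $\delta/2$ because $U\le N$.

Then play the continuation of Step 1. By summation by parts, every further displacement is at most $\delta/2$ in absolute value. By Dirichlet's test, $\sum\eta_tu_t$ converges. So the projection is never active, and $\theta_t\to\theta_\infty\ge D-3\delta$. Comparison with the point $0$ gives
\[
R(T)\ge\sum_{t\le T}g_t\theta_t=\theta_\infty\sum_{t\le T}g_t+o(T),
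\]
which proves the claim.
\end{proof}

\begin{lemma}\label{lem:forget}
For every admissible denominator, the direction $u_t=\xi_t\hat m_t/h_t$ is odd, bounded, and satisfies (P). It satisfies \eqref{eq:forget} if $h_t$ is the original denominator or if $h_t\equiv1$.
\end{lemma}
\begin{proof}
Oddness is immediate, and $|m_t|\le G$ gives $|u_t|\le G/((1-\beta_1)h_-)$. After $j$ consecutive gradients equal to $G$, we have $m_t\ge G-2G\beta_1^j$. Thus $u_t\ge G/(4h_+)$ after a number of steps that does not depend on the history. With oddness, this proves (P) and the second part of \eqref{eq:forget}.

For the first part, compare step $j$ of the run on $w'$ with the corresponding step of the run on $ww'$. The friction coefficients agree for $j\ge2$. If $\lambda=1$, the first moments differ by at most $G\beta_1^j$. If $\lambda<1$, both lie within $2G\lambda^{j-1}$ of $w'_j$. The second moments differ by at most $G^2\beta_2^j$. All bias correction factors are $1+O(\beta_1^j+\beta_2^j)$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and the denominator is bounded below, the two directions differ by a geometrically decreasing amount, uniformly in $w$ and $w'$. Summing over $j$ gives $K$.
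\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:iff}}
\emph{The bias is well defined.}
By \eqref{eq:forget}, $|F_{k+n}(c)-F_k(c)-F_n(c)|\le cK$. Hence
\[
\Big|\frac{F_{kn}(c)}{kn}-\frac{F_n(c)}n\Big|\le\frac{cK}n .
\]
Exchanging $k$ and $n$ shows that $F_n(c)/n$ is a Cauchy sequence. Letting $k\to\infty$ gives
\begin{equation}\label{eq:fekete}
|F_n(c)-nb(c)|\le cK .
\end{equation}
By oddness, $F_n(c)$ is also the supremum of $|\sum_jw_j-cS(w)|$, so $b(c)\ge0$. The function $b(c)$ is $U$-Lipschitz and $b(0)=G$. The constant sequence $-G$ gives $b(c)\ge c\nu-G$. Therefore the minimum is attained in $[0,2G/\nu]$.

\emph{Upper bound.}
Put $z_t=g_t-c_*u_t$. By \eqref{eq:forget} and \eqref{eq:fekete}, for all $0\le k<t$,
\begin{equation}\label{eq:window}
\Big|\sum_{j=k+1}^tz_j\Big|\le(t-k)b+2c_*K .
\end{equation}
We split $z_t$ into a term of size at most $b$ and a telescoping term. This is an elementary analogue of the two-sided Ma\~n\'e lemma of ergodic optimization \cite{bousch,jenkinson}. Set $e_0=0$, let $\zeta_t$ be the projection of $e_{t-1}+z_t$ onto $[-b,b]$, and set $e_t=e_{t-1}+z_t-\zeta_t$.

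Suppose that $e_t>0$, and let $k<t$ be the last index with $e_k\le0$. Then $\zeta_j=b$ for $k<j\le t$, so \eqref{eq:window} gives
\[
e_t=e_k+\sum_{j=k+1}^t(z_j-b)\le2c_*K .
\]
The case $e_t<0$ is symmetric. Thus
\[
g_t=\zeta_t+c_*u_t+(e_t-e_{t-1}),\qquad|\zeta_t|\le b,\qquad|e_t|\le2c_*K .
\]
Multiplying by $x_t$, summing, and applying Lemma~\ref{lem:basic} proves \eqref{eq:upper}.

\emph{Lower bound.}
If $b=0$, use zero losses. Otherwise, (P) follows from \eqref{eq:forget} and oddness. After any history, the supremum of $\sum(g_t-cu_t)$ over continuations of length $n$ is at least $F_n(c)-cK\ge nb-2cK$. Hence Lemma~\ref{lem:adv} applies with $b_0=b$ and $C=2(1+\bar c)K+1$.

\emph{The corollary.}
By the theorem, each of (i) and (ii) is equivalent to $b=0$. If $b=0$, then $c_*>0$ because $b(0)=G$, and \eqref{eq:fekete} gives (iii). Conversely, (iii) gives $b(c)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:price} and Corollary~\ref{cor:tuned}}
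By Lemmas~\ref{lem:adv} and \ref{lem:forget}, each lower bound requires only (L). Fix a history and $c\in[0,\bar c]$, and index the next $n$ iterations by $j$. For a continuation $g$, put
\[
Z(g)=\sum_{j=1}^n(g_j-cu_j),\qquad Z^*=\sup_gZ(g).
\]
In parts (a) and (b), all implied constants are uniform in the history, the continuation, $n$ and $c$.

Write $\hat m_j=\tilde m_j+O(\beta_1^j)$, where $\tilde m_j$ is the contribution of the new gradients. It is a linear function of them with nonnegative coefficients. Replacing $g$ by $-g$ negates $\tilde m_j$, preserves $h_j$, and preserves $\xi_j$ for $j\ge2$. Thus $Z(-g)=-Z(g)+O(1)$, and so
\begin{equation}\label{eq:flip}
|Z(g)|\le Z^*+O(1)\quad\text{for every }g .
\end{equation}

\emph{Part (a) when $\lambda<1$ or $\beta_1=0$.}
Here $\sum_t|\hat m_t-g_t|=O(1)$, so we may replace $u_j$ by $\xi_jg_j/h_j$. Play one zero gradient, and then consider the triples
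\[
(G,0,0),\qquad(G,G,0),\qquad(G,-G,0).
\]
They share their first step. The last two also share the denominator $h$ of their second step. With $r=1+\tanh G$, their contributions $z,z',z''$ to $Z$ satisfy
\[
z'-z=G\Big(1-\frac c{2h}\Big),\qquad z''-z=-G\Big(1-\frac{cr}{2h}\Big).
\]
Hence $r(z'-z)+(z''-z)=G\tanh G$. Since $2r+2\le6$, one of the three contributions has absolute value at least $\frac16G\tanh G$. The preceding gradient is zero, so negating a triple negates its contribution. We can therefore choose a triple that contributes at least $\frac16G\tanh G$. It ends in zero, so the choice can be repeated. Filling the remaining places with zeros gives $Z^*\ge\frac n{18}G\tanh G-O(1)$.

\emph{Part (a) when $\lambda=1$ and $\beta_1>0$.}
Let $g_j=G\sigma_j$, with independent signs $\sigma_j$ of mean $\mu$. The number $A=\sum_jc/(2h_j)$ does not depend on the signs. For $j\ge2$,
\[
\xi_j=\tfrac12+\tfrac14(1-\sigma_j\sigma_{j-1})\tanh G .
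\]
The expectation of $(1-\sigma_j\sigma_{j-1})\sigma_k$ is zero for $k\in\{j-1,j\}$ and is $\mu(1-\mu^2)$ for $k\le j-2$. The coefficients in $\tilde m_j$ sum to $1+O(\beta_1^j)$, and those with $k\le j-2$ sum to $\beta_1^2+O(\beta_1^j)$. Therefore
\[
\mathbb E_\mu Z=\mu G\Big[n-\Big(1+\tfrac12\beta_1^2(1-\mu^2)\tanh G\Big)A\Big]+O(1).
\]
With $r=1+\frac38\beta_1^2\tanh G$, this gives
\[
r\,\mathbb E_1Z-2\,\mathbb E_{1/2}Z=(r-1)Gn+O(1).
\]
By \eqref{eq:flip} and $r+2\le27/8$, we obtain $Z^*\ge\frac n9\beta_1^2G\tanh G-O(1)$.

\emph{Part (b).}
Let the denominator be isotone, let $s\in[1/2,1]$, and put $r=1+\tau_s$. Let $g^0\equiv G$, and let $g^1,g^2$ be the two sequences that alternate between $G$ and $(2s-1)G$. Superscripts indicate the continuation. Since $g^1+g^2=2sg^0$, we have $\tilde m_j^1+\tilde m_j^2=2s\tilde m_j^0$. For $j\ge2$, we have $\xi_j^0=1/2$ and $\xi_j^1=\xi_j^2=r/2$. Moreover, $\tilde m_j^1,\tilde m_j^2\ge0$ and $h_j^1,h_j^2\le h_j^0$. It follows that
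\begin{equation}\label{eq:compare}
\sum_j(u_j^1+u_j^2)\ge2sr\sum_ju_j^0-O(1).
\end{equation}
Consequently,
\[
2srZ(g^0)-Z(g^1)-Z(g^2)\ge2s\tau_sGn-O(1).
\]
By \eqref{eq:flip}, the left side is at most $2(1+sr)Z^*+O(1)$. Thus $Z^*\ge nB(s)-O(1)$.

For a stabilized denominator, use the second form $\eta_t=\alpha_t/h_t$, $u_t=\xi_t\hat m_t$. Now $u_t$ contains no denominator, so \eqref{eq:compare} follows from linearity alone. The argument then applies to every $s\in[0,1]$ and gives $b_*$.

\emph{Part (c).}
By Theorem~\ref{thm:exact} and Lemma~\ref{lem:forget}, $\rho$ equals the bias, so it suffices to bound $b(c)$ for one $c$. In this part, $O(1)$ may depend on $G$ and $\beta_1$, but not on $n$ or the gradients. First take $u_t=\xi_t\hat m_t$ and $c=2/(1+\psi)$. Put $\omega=1-\beta_1$. Then
\begin{equation}\label{eq:mom}
g_t-m_t=\frac{\beta_1}{\omega}(m_t-m_{t-1}),\qquad|m_t-m_{t-1}|\le2G\omega .
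\end{equation}
Since $\sum_t|\hat m_t-m_t|=O(1)$, we have
\[
\sum_{t\le n}(g_t-cu_t)=\sum_{t\le n}(m_t-c\xi_tm_t)+O(1).
\]
Let $\bar g_t=(g_t+g_{t-1})/2$ and $\kappa(m)=\max\{-m,0\}/\cosh^2(G+m)$. We claim that
\begin{equation}\label{eq:tangent}
(1+\psi)(m_t-c\xi_tm_t)
=m_t\Big(\psi-\tanh\frac{|g_t-g_{t-1}|}2\Big)
\le G\psi+\kappa(m_t)(\bar g_t-m_t).
\end{equation}
This is clear if $m_t\ge0$. Otherwise write $m_t=-sG$ with $0<s\le1$. Both gradients are at least $-G$, so $|g_t-g_{t-1}|/2\le G+\bar g_t$. The function $\tanh$ is increasing and concave on $[0,\infty)$. Its tangent at $G+m_t$ therefore gives
\[
\tanh\frac{|g_t-g_{t-1}|}2\le\tau_s+\frac{\bar g_t-m_t}{\cosh^2(G+m_t)} .
\]
Together with $s(\tau_s-\psi)\le\psi$, this proves \eqref{eq:tangent}.

On $[-G,G]$, the function $\kappa$ is bounded by $G$ and is $\ell$-Lipschitz with $\ell=1+G$. Thus $\kappa(m_t)(m_t-m_{t-1})$ differs from $\int_{m_{t-1}}^{m_t}\kappa$ by at most $2\ell G^2\omega^2$. The integrals telescope, so \eqref{eq:mom} gives
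\[
\sum_{t\le n}\kappa(m_t)(g_t-m_t)\le2\ell G^2\omega n+O(1).
\]
Also,
\[
|\kappa(m_t)(g_{t-1}-m_t)-\kappa(m_{t-1})(g_{t-1}-m_{t-1})|\le2(2\ell+1)G^2\omega .
\]
Combining the last two estimates yields
\[
\sum_{t\le n}\kappa(m_t)(\bar g_t-m_t)\le(4\ell+1)G^2\omega n+O(1).
\]
Summing \eqref{eq:tangent} now shows that $b(c)\le b_*+G^2(4G+5)\omega$.

For the original denominator, use $c\epsilon$ in place of $c$. Since $|\hat m_t|\le G$, $\sqrt{\hat v_t}\le G$ and $c\le2$,
\[
\Big|\frac{c\epsilon\,\xi_t\hat m_t}{\sqrt{\hat v_t}+\epsilon}-c\,\xi_t\hat m_t\Big|\le\frac{2G^2}\epsilon .
\]
This completes the proof of the theorem.

\emph{The corollary.}
Let $\beta_1\to1$ in (c), and also $\epsilon\to\infty$ for the original denominator. Both infima are then at most $b_*$, and (b) settles the stabilized case.

For the other case, put $\phi(s)=s\tau_s/(1+s)$, so that $B=G\phi/(1+\phi)$. If $G\ge2$ and $0<s\le1/2$, then
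\[
\frac{\phi'(s)}{\phi(s)}=\frac1{s(1+s)}-\frac{2G}{\sinh(2G(1-s))}
\ge\frac43-\frac{2G}{\sinh G}>0 .
\]
So $B$ attains its maximum in $[1/2,1]$. For any $G$ and $s\le1/2$, concavity gives $\tau_s\le2(1-s)\tau_{1/2}$. Since $s(1-s)/(1+s)\le3-2\sqrt2$, we get
\[
\phi(s)\le6(3-2\sqrt2)\phi(1/2)\le1.03\,\phi(1/2).
\]
Hence $B(s)\le1.03B(1/2)$, and $\max_{s\ge1/2}B(s)\ge0.97b_*$. \qed

\subsection{Proof of Theorem~\ref{thm:cons} and Corollary~\ref{cor:unique}}
Put $M_t=m_t/(1-\beta_1)$, $u_t=q_tM_t$, $e_t=(1-q_t)M_t$ and $\eta_t=\alpha_t/H_t$. Then $\eta_t$ is nonincreasing, $e_0=0$, the update has the form \eqref{eq:rule}, and
\[
M_t=e_{t-1}+g_t,\qquad g_t=u_t+e_t-e_{t-1}.
\]
Since $u_te_t\ge0$, we have $\frac12u_t^2+|e_tu_t|=\frac12(M_t^2-e_t^2)$. Lemma~\ref{lem:basic} gives
\[
\sum_{t\le T}g_tx_t\le\frac{D^2}{2\eta_T}+D|e_T|
+\frac12\sum_{t\le T}\eta_t\big(e_{t-1}^2-e_t^2+2e_{t-1}g_t+g_t^2\big).
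\]
The sum of $\eta_t(e_{t-1}^2-e_t^2)$ is nonpositive, because $\eta_t$ is nonincreasing and $e_0=0$. Unrolling the recursion gives
\[
|e_{t-1}|\le\sum_{j=1}^{t-1}(1-\underline q)^j|g_{t-j}| .
\]
In particular, $|e_T|\le G/\underline q$. Moreover, $\eta_t|g_tg_{t-j}|\le\frac12(\eta_tg_t^2+\eta_{t-j}g_{t-j}^2)$, so
\[
\sum_{t\le T}\eta_t\Big(e_{t-1}g_t+\frac{g_t^2}2\Big)
\le\Big(\frac{1-\underline q}{\underline q}+\frac12\Big)\sum_{t\le T}\eta_tg_t^2
\le\frac1{\underline q}\sum_{t\le T}\eta_tg_t^2 .
\]
This proves \eqref{eq:general}.

For conservative diffGrad, $h_t\le H_t$ and $\frac12\le\xi_t\le1$ give $(1-\beta_1)/2\le q_t\le1$. Summing the recursion for $v_k$ and using $v_k\le(1-\beta_2^k)H_t^2$ for $k\le t$, we obtain
\[
\|g_{1:t}\|_2^2=\sum_{k=1}^{t-1}v_k+\frac{v_t}{1-\beta_2}
\le H_t^2\Big(\sum_{k=1}^{t-1}(1-\beta_2^k)+\frac{1-\beta_2^t}{1-\beta_2}\Big)=tH_t^2 .
\]
Whenever $g_t\ne0$, it follows that
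\[
\frac{g_t^2}{\sqrt t\,H_t}\le\frac{g_t^2}{\|g_{1:t}\|_2}
\le2\big(\|g_{1:t}\|_2-\|g_{1:t-1}\|_2\big).
\]
Substituting this and $\underline q=(1-\beta_1)/2$ into \eqref{eq:general} proves \eqref{eq:consbound}.

\emph{The corollary.}
Let $\underline q=\min q>0$. Then $|m_t|\le G/\underline q$. Two runs with a common continuation use the same friction and decay from its third step onward. Their moments then approach each other geometrically. On the constant sequence $G$, the direction tends to $G/(2q(0))>0$. Hence the rule is forgetful.

If $q=c\xi$, then $\sum_{t\le T}(g_t-cu_t)=(1-q_T)m_T$ is bounded, and Corollary~\ref{cor:iff} gives $R^*(T)=O(\sqrt T)$.

Conversely, suppose that $R^*(T)=o(T)$, and take $c$ from Corollary~\ref{cor:iff}. Let the gradients alternate between $G$ and $G-y$, where $0\le y<2G$. Their limiting mean is $G-y/2>0$. Averaging the recursion for $m_t$ shows that the limiting mean of $u_t$ is $(G-y/2)\xi(y)/q(y)$. Condition (iii) therefore forces $q(y)=c\xi(y)$. Continuity extends this to $y=2G$. \qed

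\end{document}
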